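# The density of polynomials that shallow networks can express

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with one hidden layer needs exponentially many neurons to approximate $x_1\cdots x_n$ arbitrarily well. Yet $n+1$ neurons suffice for $(x_1+\dots+x_n)^n$, which has that product among its terms. We determine how many terms it takes to hide a hard monomial in this way. Rolnick and Tegmark gave the lower bound $2^n/c$ for polynomials with $c$ terms that contain the product. We prove that the smallest possible cost is $(4^n/c)^{\Theta(1)}$ neurons, up to factors polynomial in $n$, for all $1\le c\le 4^n$. In particular, such a polynomial has a shallow network of polynomial size only if it contains an inverse-polynomial fraction of *all* monomials of degree $n$. The lower bound extends to every monomial and holds for every continuous activation, with unrestricted weights and biases.

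## 1 Introduction

Lower bounds for shallow networks are usually proved for one target function at a time. It would be more useful to recognize a hard target from a small part of its description. For polynomials, the obvious candidate is a single term of high degree in many variables, since such a term is expensive on its own.

One hard term is not enough, because adding other terms can make a polynomial cheaper. Rolnick and Tegmark (2018, Theorem 4.3) limited this effect. If a polynomial has $c$ terms and one of them is a multiple of $x^r=x_1^{r_1}\cdots x_n^{r_n}$, they bound its cost from below by $\frac1c\prod_i(r_i+1)$. For the product, this bound is vacuous once $c\ge 2^n$. The cheap polynomial $(x_1+\dots+x_n)^n$ has about $4^n$ terms, which leaves an exponential gap.

We close this gap. The quantity that governs the answer is

$$G(r)=\prod_{i=1}^n\frac{(r_i+1)^{r_i+1}}{r_i^{\,r_i}},$$

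which exceeds $\prod_i(r_i+1)$ by a factor between $2^n$ and $e^n$. We prove three results.

- Shallow networks obey an **uncertainty principle**: the number of terms, times a fixed power of the network size and the degree, is at least $G(r)$ (§4.1).
- For the product, **the loss $c$ in the earlier bound improves to $c^{2/3}$** (§4.2).
- **The threshold $G(r)$ is sharp.** When all exponents are equal, the lower bound is polynomially tight at every sparsity (§5).

We do not determine the best exponent in the trade-off. We conjecture its value for the product in §5.

## 2 Related Work

Depth separations for specially chosen targets include those of Eldan and Shamir (2016), Telgarsky (2016) and Safran (2026). Lin, Tegmark and Rolnick (2017) treated the product, and Rolnick and Tegmark (2018) treated general monomials and sparse polynomials. To our knowledge, the latter bound is the best previously available in terms of an arbitrary monomial and the number of terms.

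That bound uses the dimension of the space of partial derivatives. This measure is standard for arithmetic circuits (Nisan and Wigderson, 1997) and for Waring rank (Landsberg and Teitler, 2010). If $x^r$ is a leading monomial, the dimension is at least $\prod_i(r_i+1)$ whatever the other terms are (Forbes and Shpilka, 2013; Forbes, Ghosh and Saxena, 2018). García-Marco et al. (2017) discuss vertices of the Newton polytope and give a trace bound, which again has the sparsity in its denominator. Pratt (2019) studies the least Waring rank attainable with a prescribed support. In our setting the support is unknown, and $r$ may lie deep inside its convex hull.

Our main inequality is analogous to the uncertainty principle of Donoho and Stark (1989), with the semigroup $\mathbb N^n$ in place of a finite group. Two ingredients of the proof are borrowed. The first is that a matrix with nonzero diagonal cannot be both sparse and of low rank (see Golovnev, Regev and Weinstein, 2018). We prove this by the Caro–Wei random-order argument (Alon and Spencer, 2016). The second is the use of potentials to steer a martingale to a prescribed law, as in the Skorokhod embedding of Chacon and Walsh (1976).

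## 3 The power of derivatives

A *shallow network* with $m$ neurons is a function $w_0+\sum_{j=1}^m w_j\sigma(a_j\cdot x+b_j)$. Throughout, $\sigma$ is continuous and $R>0$ is fixed.

**Definition 3.1.** Let $m_1(p)$ be the least $m$ such that $p$ is a uniform limit on $(-R,R)^n$ of shallow networks with $m$ neurons.

Rolnick and Tegmark omit biases. Our lower bounds allow them and our constructions do not use them, so all results apply in both models.

**Definition 3.2.** Let $D(p)$ be the dimension of the span of the partial derivatives of $p$ of all orders, including $p$ itself.

Write $p=\sum_\alpha\varphi(\alpha)x^\alpha/\alpha!$, and let $\Sigma=\{\alpha:\varphi(\alpha)\ne0\}$ be its *support*. Since $\partial^\beta p=\sum_\gamma\varphi(\beta+\gamma)x^\gamma/\gamma!$, we have

$$D(p)=\operatorname{rank}\big(\varphi(\beta+\gamma)\big)_{\beta,\gamma\in\mathbb N^n}.\tag{1}$$

A nonzero $p$ has derivatives of every degree up to its own, so $D(p)\ge\deg p+1$.

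**Proposition 3.3.** *If $p_d$ is the homogeneous part of $p$ of degree $d\ge1$, then $D(p_d)\le(d+1)\,m_1(p)$.*

*Proof.* Let networks $N_t$ with $m$ neurons converge uniformly to $p$. Choose a smooth $\psi$ supported in $(-R/2,R/2)^n$, with integral $1$ and vanishing moments of orders $1,\dots,\deg p$. Then $\psi*p=p$, and each derivative of $\psi*N_t$ at the origin converges to the corresponding derivative of $p$.

Convolution turns each neuron into a smooth function of the same linear form $a_j\cdot x$. The degree-$d$ Taylor term of $\psi*N_t$ is therefore a combination of $m$ powers $(a_j\cdot x)^d$. Its derivatives span a space of dimension at most $(d+1)m$. By (1), this bound passes to the limit $p_d$. ∎

The factor $d+1$ is needed at this level of generality. For $\sigma(t)=t^d+\sin(t+1)$, the single neuron $L^{-d}\sigma(Lx)$ tends uniformly to $x^d$ as $L\to\infty$. Rolnick and Tegmark avoid the factor by taking Taylor coefficients to converge along with the networks, which fails in this example. The algebraic content of their sparse bound is

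$$D(p)\ge\frac1c\prod_i(r_i+1).\tag{2}$$

We state our results for $D$ as well as for $m_1$, so that they can be compared directly with (2).

Our basic tool says that a random symmetric move has a good chance of staying in the support.

**Proposition 3.4.** *Let $\alpha\in\Sigma$. Let $\beta,\beta'$ be independent, identically distributed integer vectors with $0\le\beta,\beta'\le\alpha$ coordinatewise. Then*

$$\Pr[\alpha+\beta-\beta'\in\Sigma]\ge 1/D(p).$$

*Proof.* Take independent copies $\beta_1,\dots,\beta_K$. The matrix with entries $\varphi(\beta_i+(\alpha-\beta_j))$ has nonzero diagonal, and its rank is at most $D(p)$ by (1). Let $s_i$ be the number of nonzero entries in row $i$.

Order the indices at random, and keep $i$ if it comes first among the positions of the nonzero entries in row $i$. The kept indices give a triangular submatrix with nonzero diagonal. Their expected number is $\sum_i1/s_i$, so

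$$D(p)\ge\sum_i1/s_i\ge K^2\Big/\sum_i s_i.$$

Let $P$ be the probability in the statement. Taking the expectation of $\sum_i s_i$ gives $K+K(K-1)P\ge K^2/D(p)$. Now let $K\to\infty$. ∎

## 4 The cost of sparsity

This section states the lower bounds, whose proofs appear in the Appendix. We assume that every variable occurs in the distinguished monomial. Any others can be set to zero without increasing $D$, $m_1$ or the number of terms.

### 4.1 General monomials

The *geometric law with mean $r$* gives the integer $y\ge0$ probability $\frac1{r+1}\big(\frac r{r+1}\big)^y$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Suppose that $p$ has $c$ terms and that its support $\Sigma$ contains $r=(r_1,\dots,r_n)$, with all $r_i\ge1$. Put $d=\sum_ir_i$.*

*(i) If $\alpha_1,\dots,\alpha_n$ are independent and geometric with means $r_1,\dots,r_n$, then*
$$\Pr[\alpha\in\Sigma]\ge D(p)^{-C}.$$

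*(ii) We have*
$$D(p)\ge\left(\frac{G(r)}c\right)^{1/C},\qquad m_1(p)\ge\frac1{d+1}\left(\frac{G(r)}c\right)^{1/C}.$$

Part (i) says where the other terms must lie. The geometric law has the largest entropy among laws on $\mathbb N$ with a given mean, and $\ln G(r)$ is the entropy of $\alpha$. Thus every term of a cheap polynomial is accompanied by others that are spread out nearly as much as possible.

For the product, $G(r)=4^n$, while there are $\binom{2n-1}{n}<4^n$ monomials of degree $n$. Applying the theorem to $p_n$ and using Proposition 3.3 gives the following.

**Corollary 4.2.** *If $x_1\cdots x_n$ occurs in $p$, then $p$ contains at least a fraction $\big((n+1)m_1(p)\big)^{-C}$ of all monomials of degree $n$. In particular, for fixed $\delta>0$, if $p$ has at most $(4-\delta)^n$ terms, then $m_1(p)$ is exponential in $n$.*

The proof walks from $r$ to a geometric random vector using the moves of Proposition 3.4. Each move costs a factor $D(p)$ in probability and can at most double an exponent. No bounded number of moves can therefore produce the geometric tail. The main step is a rank-increment argument showing that a suitable infinite sequence of moves costs only $D(p)^{O(1)}$ in total.

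A limit of sums of $m$ multiples of $d$th powers of linear forms has $D\le(d+1)m$. Hence the bounds on $m_1$ also hold for the border Waring rank of a homogeneous $p$.

### 4.2 The product

Our constant $C$ is large, so Theorem 4.1 is most useful when $c$ is large. The next result strengthens (2) for the product at every $c>1$.

**Theorem 4.3.** *If $p$ has $c$ terms and $x_1\cdots x_n$ occurs in $p$, then*

$$D(p)\ge\frac{2^n}{c^{2/3}},\qquad m_1(p)\ge\frac{2^n}{(n+1)\,c^{2/3}}.$$

Some restriction on the exponents is necessary here. The polynomial $(x_1+x_2)^{2\rho}$ contains $x_1^\rho x_2^\rho$ and has $c=D=2\rho+1$, so it meets (2) within a factor of $4$.

## 5 How efficiency improves with density

We now show that additional terms can reduce the cost about as fast as Theorem 4.1 permits.

**Theorem 5.1.** *Let all $r_i\ge1$ and $d=\sum_ir_i$. Suppose that $\sigma$ is $C^d$ near $0$ and $\sigma^{(d)}(0)\ne0$.*

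*(i) If the $r_i$ take $s$ distinct values, then $x^r$ occurs in a polynomial $p$ with at most $G(r)$ terms and $m_1(p)\le(d+1)^s$.*

*(ii) Suppose that all $r_i$ equal $\rho$. Put $A=(\rho+1)^{\rho+1}/\rho^\rho$ and $\lambda=\log(\rho+1)/\log A<1$. For each $1\le c\le G(r)$, the monomial $x^r$ occurs in a polynomial $p$ with at most $c$ terms and*
$$m_1(p)\le(\rho+1)(d+1)\big(G(r)/c\big)^\lambda.$$

*Proof.* We use the finite-difference form of the monomial construction of Rolnick and Tegmark. For linear forms $\ell_j$ and exponents $d_j$ summing to $d$,

$$t^{-d}\sum_{0\le a_j\le d_j}\ \prod_j(-1)^{d_j-a_j}\binom{d_j}{a_j}\ \sigma\Big(t\sum_ja_j\ell_j\Big)\ \longrightarrow\ \sigma^{(d)}(0)\prod_j\ell_j^{d_j}$$

uniformly on the cube as $t\to0$. Thus $m_1\big(\prod_j\ell_j^{d_j}\big)\le\prod_j(d_j+1)$.

For (i), let $I_\rho=\{i:r_i=\rho\}$ and take $p=\prod_\rho\big(\sum_{i\in I_\rho}x_i\big)^{\rho|I_\rho|}$ over the nonempty classes. Every exponent vector of $p$ has probability exactly $1/G(r)$ under the law in Theorem 4.1(i). There are therefore at most $G(r)$ of them.

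For (ii), let $k\ge0$ be least with $A^{n-k}\le c$, and take

$$p=(x_1\cdots x_k)^\rho\,(x_{k+1}+\dots+x_n)^{\rho(n-k)},$$

omitting the second factor if $k=n$. By the count in (i), $p$ has at most $A^{n-k}$ terms. It needs at most $(\rho+1)^k(d+1)$ neurons. Finally, $A^k\le A\,G(r)/c$ gives $(\rho+1)^k\le(\rho+1)(G(r)/c)^\lambda$. ∎

For the product, the least value of $m_1(p)$ over polynomials that contain it and have at most $c\le4^n$ terms therefore satisfies

$$\frac1{n+1}\max\left\{\frac{2^n}{c^{2/3}},\ \Big(\frac{4^n}c\Big)^{1/C}\right\}\ \le\ \min_p m_1(p)\ \le\ 2(n+1)\Big(\frac{4^n}c\Big)^{1/2}.$$

We expect the upper bound to have the right exponent.

**Conjecture 5.2.** *If $p$ has $c$ terms and $x_1\cdots x_n$ occurs in $p$, then $c\,D(p)^2\ge4^n$.*

The product itself attains equality.

## 6 Conclusion

The obstacle that sparsity poses to shallow networks extends to almost the whole range of possible densities. A polynomial containing the product of $n$ inputs remains exponentially hard until it has $4^{n-o(n)}$ terms. It remains superpolynomially hard until it has $4^n/n^{O(1)}$ terms. Both thresholds are attained, and the lower bounds make no assumption on the coefficients.

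Deep networks face no such constraint, since $O(n)$ neurons suffice for the product alone (Lin, Tegmark and Rolnick, 2017). Besides Conjecture 5.2, it would be useful to find a version of Theorem 4.1 at fixed accuracy, where the sizes of the coefficients would have to enter.

## References

- N. Alon and J. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.
- R. Chacon and J. Walsh. One-dimensional potential embedding. *Séminaire de Probabilités X*, 1976.
- D. Donoho and P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49, 1989.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- M. Forbes, S. Ghosh and N. Saxena. Towards blackbox identity testing of log-variate circuits. *ICALP*, 2018.
- M. Forbes and A. Shpilka. Explicit Noether normalization for simultaneous conjugation via polynomial identity testing. *RANDOM*, 2013.
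- I. García-Marco, P. Koiran, T. Pecatte and S. Thomassé. On the complexity of partial derivatives. *STACS*, 2017.
- A. Golovnev, O. Regev and O. Weinstein. The minrank of random graphs. *IEEE Trans. Inform. Theory* 64, 2018.
- J. M. Landsberg and Z. Teitler. On the ranks and border ranks of symmetric tensors. *Found. Comput. Math.* 10, 2010.
- H. Lin, M. Tegmark and D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.* 168, 2017.
- N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity* 6, 1997.
- K. Pratt. Waring rank, parameterized and exact algorithms. *FOCS*, 2019.
- D. Rolnick and M. Tegmark. The power of deeper networks for expressing natural functions. *ICLR*, 2018. arXiv:1705.05502.
- I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

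## Appendix

### A.1 Proof of Theorem 4.1

We use two kinds of random motion on $\mathbb N$.

A *step* from $a$ leads to $a+b-b'$, where $b,b'$ are independent with a common law on $\{0,\dots,a\}$. That law may itself be chosen at random, depending on the past. Taking $b=0$ leaves $a$ unchanged. In a *coin step of size $t\le a$*, the variable $b$ is $t$ times a fair bit, so the increments $-t,0,t$ have probabilities $\frac14,\frac12,\frac14$.

A *cascade* from $a$ is specified by an integer $2\le u\le a$ and numbers $0\le\varepsilon_k\le1/(11\cdot2^k)$. The variable starts *active*. In round $k=1,2,\dots$, an active variable makes a coin step of size $2^{k-1}u$. If it moved up, it stays active with probability $\varepsilon_k$. In all other cases it stops for good. A variable active at the start of round $k$ has value $a+(2^{k-1}-1)u\ge2^{k-1}u$, so these steps are allowed.

We prove the following two lemmas in A.2 and A.3.

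**Lemma A.** *Start at a point of $\Sigma$. Let some coordinates run independent cascades, each with its own parameters, while the others stay fixed. The result lies in $\Sigma$ with probability at least $D(p)^{-35}$.*

**Lemma B.** *There is an absolute constant $L$ such that, for every integer $r\ge1$, the geometric law with mean $r$ can be obtained exactly from the starting point $r$ by $L$ steps, then at most one cascade, then $L$ further steps. Whether the cascade is run may depend on the past.*

*Part (i).* Run the process of Lemma B in every coordinate, independently and in lockstep. Conditional on the past and on the choices of laws, each simultaneous step has the form in Proposition 3.4. Lemma A applies to the cascade phase. The final vector has the required law, so

$$\Pr[\alpha\in\Sigma]\ge D(p)^{-C_0},\qquad C_0=2L+35.$$

*Part (ii).* Put $w_i=\ln(1+1/r_i)\in(0,1)$. The probability of a given vector $\alpha$ is $e^{-\langle w,\alpha-r\rangle}/G(r)$. We first restrict to terms on which this is nearly constant.

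Let $v_i=\lfloor dw_i\rfloor$. Let $p'$ consist of the terms of $p$ with $|\alpha|=d$ and $\langle v,\alpha\rangle=\langle v,r\rangle$. It still contains $x^r$. For these terms, both $\langle w-v/d,\alpha\rangle$ and $\langle w-v/d,r\rangle$ lie in $[0,1]$. Each exponent vector of $p'$ therefore has probability at most $e/G(r)$.

Group the rows of the matrix (1) for $p'$ by $(|\beta|,\langle v,\beta\rangle)$, and the columns likewise. The matrix becomes block diagonal after a permutation, with at most $(d+1)(d^2+1)\le D(p)^3$ nonzero blocks. Each block is a submatrix of the matrix for $p$. Hence $D(p')\le D(p)^4$, and part (i) applied to $p'$ gives

$$e\,c/G(r)\ge D(p)^{-4C_0}.$$

Since $D(p)^2\ge4>e$, the first inequality of (ii) holds with $C=4C_0+2$. For the second, apply the first to $p_d$ and use Proposition 3.3. ∎

### A.2 Proof of Lemma A

Write $D=D(p)$. We may assume that some coordinate runs a cascade, so $D\ge3$. Let $u_i$ and $\varepsilon_{k,i}$ be the parameters of coordinate $i$. Set

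$$T=\lfloor\log_2D\rfloor,\qquad M_k=11\cdot2^k,\qquad K_k=4\big\lceil D^{2^{-k}}\big\rceil.$$

Then

$$\prod_{k=1}^TK_k\le8^TD\le D^4.\tag{3}$$

A coordinate still active after round $T$ has value at least $2^{T+1}>\deg p$. So if the state after $T$ rounds lies in $\Sigma$, every cascade has stopped. It suffices to bound the probability $P$ that this state lies in $\Sigma$.

**Schedules.** We describe many ways to simulate the first $T$ rounds from the same random data. For each round $k\le T$ and each participating coordinate $i$, draw independently:

- a *label*, equal to each of $1,\dots,M_k$ with probability $\varepsilon_{k,i}$ and to $\infty$ otherwise;
- fair bits $b_{k,l,i}$ for $1\le l\le K_k$.

A *schedule* specifies, for each $k\le T$, a number $g_k\in\{1,\dots,M_k\}$ and a pair $(l,l')\in\{1,\dots,K_k\}^2$ for each label $g\le g_k$. We require $l\ne l'$ for the label $g_k$.

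A schedule is executed as follows. In round $k$, an active coordinate $i$ whose label has been assigned a pair with $l\ne l'$ moves by $2^{k-1}u_i(b_{k,l,i}-b_{k,l',i})$. Every other active coordinate postpones its step. A coordinate stays active exactly when its label is $g_k$ and it has moved up. Let $Y_S$ be the point reached after $T$ rounds of schedule $S$.

Each coordinate postpones at most one step. Make all postponed steps simultaneously, using fresh bits. For each fixed $S$, the result has exactly the law of the cascades after $T$ rounds. Proposition 3.4, applied to this last move, gives

$$P\ge\Pr[Y_S\in\Sigma]/D.\tag{4}$$

Call $S$ *short* if $\prod_kK_k^{g_k-1}\le D^{10}$. Since $K_k\ge4$, this forces $\sum_k(g_k-1)\le5\log_2D$. There are thus at most $2^{T+5\log_2D}\le D^6$ possible sequences $(g_k)$. By (3), each admits at most $\prod_kK_k^{2g_k}\le D^{28}$ choices of pairs. So there are at most $D^{34}$ short schedules.

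We claim that, for every outcome of the labels and bits, some short schedule has $Y_S\in\Sigma$. Summing (4) over the short schedules then gives $D^{34}P\ge1/D$, which proves the lemma.

**Finding a schedule.** Fix the labels and bits. We maintain a nonzero matrix

$$H=\big(\varphi(a+\beta_x-\beta_y)\big)_{x,y}.$$

Here $a\in\mathbb N^n$, and the vectors $0\le\beta_x\le a$ are supported on coordinates that are no longer active. Every such matrix has rank at most $D$ by (1). Initially $a$ is the starting point and $H=(\varphi(a))$.

In round $k$, write $K=K_k$ and examine the labels $g=1,2,\dots$ in turn. For $l\le K$, let $v_l$ have entry $2^{k-1}u_ib_{k,l,i}$ at each active coordinate $i$ with label $g$, and entry $0$ elsewhere. Form the $K\times K$ block matrix $\widehat H$ with blocks

$$H_{ll'}=\big(\varphi(a+v_l-v_{l'}+\beta_x-\beta_y)\big)_{x,y}.$$

Its diagonal blocks equal $H$. Let $\rho=\operatorname{rank}H$. There are two cases.

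1. *Some block with $l\ne l'$ has rank at least $\rho/K$.* Set $g_k=g$ and assign it this pair. Replace $a$ by $a+v_l-v_{l'}$ and $H$ by $H_{ll'}$. End the round, keeping active only the coordinates with label $g$ that moved up.

2. *Every off-diagonal block has rank less than $\rho/K$.* Zeroing the blocks above the diagonal changes the rank of $\widehat H$ by at most $\binom K2\rho/K$. It leaves a block triangular matrix of rank at least $K\rho$. Hence $\operatorname{rank}\widehat H\ge K\rho/2\ge\sqrt K\,\rho$. Deactivate the coordinates with label $g$, replace $H$ by $\widehat H$, and examine the next label.

Both cases preserve the form of $H$, since $v_l$ and $\beta_x$ have disjoint supports. In case 2, the new offsets are the vectors $v_l+\beta_x\le a$.

Suppose that case 2 has so far occurred $f_k$ times in round $k$. Case 1 occurs at most once per round, so (3) gives

$$D\ge\operatorname{rank}H\ge D^{-4}\prod_kK_k^{f_k/2}.$$

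Thus $\prod_kK_k^{f_k}\le D^{10}$ at all times. In particular $f_k\le10\cdot2^k<M_k$, so each round ends in case 1 before its labels run out, with $g_k=f_k+1$.

After round $T$, choose a nonzero entry of $H$. Its row and column specify a pair $(l,l')$ for every label treated under case 2. This completes a short schedule $S$, and the chosen entry is $\varphi(Y_S)$. The claim follows. ∎

### A.3 Proof of Lemma B

Let $q=r/(r+1)$ and $\pi(y)=(1-q)q^y$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

Let $h$ be the largest odd integer not exceeding $\max(1,r/10)$. Then $r/30\le h\le r$. Define a *grid* $z_j=z_0+jh$ for $j\ge0$, where $h-1\le z_0\le2h-2$ and $z_0\equiv r\pmod h$. The point $r$ is one of $z_1,\dots,z_{30}$. Put $Q=q^h$. Since $1/e<q^r\le1/2$, we have

$$e^{-1}\le Q\le2^{-1/30},\qquad \pi(y)\asymp Q^j/h\quad\text{for }y\ge0,\ |y-z_j|\le5h.\tag{5}$$

We first obtain the right tail up to constant factors. We then use that mass as a reserve with which to correct the law exactly.

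**Stage 1: a law $\kappa$ on the grid with mean $r$ and $\kappa(z_j)\asymp Q^j$.**

Put $J=120$. From $r$, make $J$ coin steps of size $h$, staying put once $z_0$ is reached. The resulting law is supported on $z_0,\dots,z_{150}$ and gives mass $\asymp1$ to each of $z_0,\dots,z_J$.

If the variable is now at $z_J$, run a cascade with $u=Jh$ and $\varepsilon_k=4Q^{2^kJ}$. By (5), $\varepsilon_k\le4\cdot16^{-2^k}\le1/(11\cdot2^k)$. The probability $P_k$ of being active in round $k$ satisfies $P_{k+1}=P_k\varepsilon_k/4$, so $P_k\asymp Q^{2^kJ}$. The cascade can stop only at $z_0$ or at a point $z_{2^kJ}$. It leaves mass $P_1/2$ at $z_J$, and for $k\ge1$ it leaves mass

$$P_k(1-\varepsilon_k)/4+P_{k+1}/2\asymp Q^{2^kJ}$$

at $z_{2^kJ}$. It preserves the mean because $\sum_k2^kP_k<\infty$.

Make one more step. At $z_a$, where $a=2^kJ$ and $k\ge0$, choose $t\in\{1,\dots,a-1\}$ with probability $(1-Q)Q^t$ and make a coin step of size $th$. Otherwise stay put. This leaves or puts mass $\asymp Q^j$ at each $z_j$ with $a\le j<2a$. Downward moves add only $\lesssim\sum_{a>j}Q^{2a-j}\lesssim Q^j$ at $z_j$. The resulting law is the desired $\kappa$.

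**Stage 2: reduction to a flow.**

A *smoothing step* is a step with $b$ uniform on $\{0,\dots,h-1\}$. It is allowed at every grid point. Applied to $\kappa$, it gives the law

$$\bar\kappa(y)=h^{-2}\sum_j\kappa(z_j)\,(h-|y-z_j|)_+.$$

By (5), $\bar\kappa\lesssim\pi$ everywhere and $\bar\kappa(y)\asymp\pi(y)$ for $y\ge z_0$. Fix an absolute $\theta>0$ with $2\theta\bar\kappa\le\pi/2$, and set $\nu=\pi-2\theta\bar\kappa$. This measure has mass $1-2\theta$ and barycenter $r$, and $\pi/2\le\nu\le\pi$.

Run Stage 1 with probability $2\theta$, following it by a smoothing step half of the time. Otherwise stay at $r$. This produces the first of the two laws

$$\mu_0=(1-2\theta)\delta_r+\theta(\kappa+\bar\kappa),\qquad \mu_1=\nu+\theta(\kappa+\bar\kappa).$$

From $\mu_1$, a smoothing step applied to the part $\theta\kappa$ yields $\pi$. It remains to pass from $\mu_0$ to $\mu_1$ in boundedly many steps.

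To *split mass $w$ at $a$ by $t$*, where $1\le t\le a$, means to add the signed measure $w\big(\frac12\delta_{a-t}+\frac12\delta_{a+t}-\delta_a\big)$. In Stage 3 we find $F(a,t)\ge0$ such that

$$\mu_1-\mu_0=\sum_{a,t}F(a,t)\big(\tfrac12\delta_{a-t}+\tfrac12\delta_{a+t}-\delta_a\big),\qquad \sum_tF(a,t)\le B\,(\kappa+\bar\kappa)(a),\tag{6}$$

with $B$ absolute.

Given (6), put $N=\lceil2B/\theta\rceil$ and $\mu_s=(1-s)\mu_0+s\mu_1$. Suppose the current law is $\mu_s$, with $s\in\{0,1/N,\dots,1-1/N\}$. At the point $a$, make a coin step of size $t$ with probability $2F(a,t)/(N\mu_s(a))$, and otherwise stay put. These probabilities sum to at most $1$, because $\mu_s\ge\theta(\kappa+\bar\kappa)$. The new law is $\mu_{s+1/N}$. So $N$ steps suffice.

**Stage 3: construction of the flow.** We use three families of splits.

*(a)* For each $y\ge0$ off the grid, let $z(y)$ be the first grid point met in going from $y$ toward $r$. Split mass $2\nu(y)$ at $z(y)$ by $|y-z(y)|$. This puts the required mass $\nu(y)$ at $y$. It also puts a *surplus* $\nu(y)$ at $y^*=2z(y)-y\ge z_0$.

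By (5), the total mass split at $z_j$ is $\lesssim Q^j\asymp\kappa(z_j)$. Each point equals $y^*$ for at most three values of $y$, all within distance $4h$. Hence the surplus at any point of $[z_j,z_{j+1}]$ is $\lesssim Q^j/h$.

*(b)* At each interior point of a cell $[z_j,z_{j+1}]$, split the whole surplus by the distance to the nearer endpoint. Half goes to that endpoint. The other half moves from offset $t$ in the cell to offset $2t\bmod h$. Repeat this indefinitely.

Since $h$ is odd, doubling permutes the interior offsets. The largest interior surplus in the cell therefore halves at each repetition. In the limit none remains, and the total mass split at an interior point $a$ is $\lesssim Q^j/h\asymp\bar\kappa(a)$.

*(c)* Let $\tau$ be $\mu_1-\mu_0=\nu-(1-2\theta)\delta_r$ minus the combined effect of (a) and (b). This signed measure is supported on the grid. It has zero mass and zero first moment, and $|\tau(z_j)|\lesssim Q^j$. Define its potential

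$$W(z)=\sum_y\tau(y)(y-z)_+=\sum_y\tau(y)(z-y)_+.$$

Then $W(z)=0$ for $z\le z_0$, and $W(z_j+h)-2W(z_j)+W(z_j-h)=h\,\tau(z_j)$. Splitting mass $2W(z_j)/h$ at $z_j$ by $h$, for every $j\ge1$, therefore has total effect $\tau$. Moreover, $|W(z_j)|/h\lesssim Q^j\asymp\kappa(z_j)$.

To establish (6), it remains to check that $W\ge0$ on the grid. Splitting mass $w$ at $a$ by $t$ has potential $\frac w2(t-|z-a|)_+$. The splits in (b) stay within cells, so their potentials vanish on the grid. For a grid point $z$, we thus have

$$W(z)=W_0(z)-\sum_{y\text{ off the grid}}\nu(y)\Lambda_y(z).$$

Here $\Lambda_y$ is the tent with slopes $\pm1$ over the interval between $y$ and $y^*$, and

$$W_0(z)=\begin{cases}\sum_y\nu(y)(z-y)_+,&z\le r,\\[2pt]\sum_y\nu(y)(y-z)_+,&z\ge r.\end{cases}$$

If $h=1$, there are no points off the grid and we are done. Otherwise $r\ge10h$. Then $y^*<r+h$ for $y<r$, and $y^*>r-h$ for $y>r$. There are three cases.

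- If $z\le r-h$, only points $y<r$ contribute, and $\Lambda_y(z)\le(z-y)_+$.
- If $z\ge r+h$, only points $y>r$ contribute, and $\Lambda_y(z)\le(y-z)_+$.
- If $z=r$, only points with $|y-r|<h$ contribute, for a total of at most $h^2/r\le r/100$. On the other hand, $W_0(r)\ge\frac12\sum_y\pi(y)(y-r)_+=\frac12rq^r\ge r/(2e)$.

In each case $W(z)\ge0$. This proves (6). Every stage uses a bounded number of steps, and we pad with trivial steps to obtain the stated form. ∎

### A.4 Proof of Theorem 4.3

Let $S=\Sigma\cap\{0,1,2\}^n$ and $\Gamma=2^n/D(p)$. Let $k(\alpha)$ count the coordinates of $\alpha$ that differ from $1$. Write $\alpha\preceq\alpha'$ if $\alpha'$ agrees with $\alpha$ on all those coordinates.

From $\alpha\in S$, make independent coin steps of size $1$ in the coordinates equal to $1$. A given $\alpha'\in\{0,1,2\}^n$ with $\alpha\preceq\alpha'$ is reached with probability $2^{-n-k(\alpha')}4^{k(\alpha)}$. Proposition 3.4 therefore gives

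$$\sum_{\alpha'\in S,\ \alpha\preceq\alpha'}2^{-k(\alpha')}\ge\Gamma\,4^{-k(\alpha)}.\tag{7}$$

For $\alpha=(1,\dots,1)$, this says that $\sum_{\alpha'\in S}2^{-k(\alpha')}\ge\Gamma$.

Now sum (7) over $\alpha\in S$. Each $\alpha'$ has at most $2^{k(\alpha')}$ predecessors under $\preceq$. By the Cauchy–Schwarz inequality,

$$|S|\ \ge\ \Gamma\sum_{\alpha\in S}4^{-k(\alpha)}\ \ge\ \frac\Gamma{|S|}\Big(\sum_{\alpha\in S}2^{-k(\alpha)}\Big)^2\ \ge\ \frac{\Gamma^3}{|S|}.$$

Thus $\Gamma\le|S|^{2/3}\le c^{2/3}$, which is the bound on $D(p)$. Applying it to $p_n$ and using Proposition 3.3 gives the bound on $m_1(p)$. ∎
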